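# Exact Nash Welfare under Rado Valuations and Beyond: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which valuations keep the fractional Nash social welfare problem exactly solvable. The problem is the Eisenberg–Gale program over the concave closures of monotone, rational-valued set functions. It has a rational optimum for additive valuations, and Garg, Husić and Végh stated that the same holds for Rado valuations. We show that it does not, and we locate the exact boundary.

Call a submodular valuation a *flag valuation* if one item can lower the marginal value of another only when their marginal values are equal. If all agents have flag valuations, then the optimal utilities are rational, computable in polynomial time, and competition monotone. Every other valuation $v$ fails: one agent with valuation $v$ among additive agents can destroy rationality and monotonicity. Moreover, deciding whether a given agent receives part of a given item is PosSLP-hard for markets of equally weighted agents who hold copies of $v$ or 0/1 additive valuations. The same hardness holds for Nash bargaining in one-sided matching markets. Finally, a Rado valuation is a flag valuation if and only if it is a merge of scaled matroid rank functions.

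## 1 Introduction

Maximizing the Nash social welfare is a standard way to divide resources fairly and efficiently. For divisible items, or lotteries over indivisible ones, it is a convex program. This program is used both as an allocation rule [14] and as a relaxation inside approximation algorithms [9].

A *market* consists of a set $\mathcal G$ of $m$ items and a set $\mathcal A$ of $n$ agents. Agent $i$ has a rational weight $w_i>0$ and a nonzero *valuation* $v_i$. Throughout, a valuation is a monotone function $2^{\mathcal G}\to\mathbb Q_+$ that vanishes on $\emptyset$. The market is *symmetric* if all weights are 1. The *concave closure* $\bar v(x)$ is the largest expected value of a random bundle with marginals $x\in[0,1]^{\mathcal G}$. We study

$$\max\ \sum_{i\in\mathcal A} w_i\log \bar v_i(x_i)\quad\text{s.t.}\quad \sum_{i\in\mathcal A}x_{ij}\le 1\ \ \forall j\in\mathcal G,\qquad x\ge0. \tag{EG}$$

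By strict concavity, the optimal utilities $u_i^*=\bar v_i(x_i)$ are unique.

**Computational complexity.** Given demand oracles, (EG) can be solved to any precision. Exact solutions are more delicate. For additive valuations, (EG) is the program of Eisenberg and Gale [7]. Its optimum is rational and can be found combinatorially [6, 17], which makes it the prototype of a rational convex program [22].

Garg, Husić and Végh [9, Lemmas 3.7 and 5.1] state that rationality extends to all Rado valuations. The following symmetric market shows otherwise. Agent 1 is unit-demand with item values $(2,1,0)$. Agents 2 and 3 are additive with values $(1,0,0)$ and $(0,1,2)$. Then

$$u^*=(1+s,\ 1-s,\ 2+s),\qquad s=(\sqrt7-2)/3. \tag{1}$$

We verify this in Section 2.2, where we also explain why the approximation algorithm of [9] survives. The example leads to our question: *for which valuations is the statement true, and what happens for all the others?*

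We measure exact solvability by two decision problems.

- **Compare:** given agents $i,i'$, is $u^*_i>u^*_{i'}$?
- **Support:** given an agent $i$ and an item $j$, does some optimal solution have $x_{ij}>0$?

Our lower bounds use **PosSLP**, the problem of deciding whether a straight-line program with operations $+,-,\times$ and input 1 computes a positive integer. It lies in the counting hierarchy, and the sum-of-square-roots problem reduces to it [1].

**Our contributions.** The answer is a local condition. Write $v(j\mid S)=v(S+j)-v(S)$.

**Definition 1.1.** A valuation $v$ is a *flag valuation* if it is submodular and, for all $S$ and all distinct $j,k\notin S$,

$$v(j\mid S+k)<v(j\mid S)\quad\Longrightarrow\quad v(j\mid S)=v(k\mid S).$$

The name refers to flag matroids; see Lemma 2.1. Following Jain and Vazirani [16], we call a market *competition monotone* if, starting from any weights, raising one agent's weight never raises another agent's optimal utility.

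**Theorem 1.2.** *Suppose all agents have flag valuations, given by value oracles. Then $u^*$ is rational, an exact optimal solution of (EG) can be found in polynomial time, and Compare and Support can be decided in polynomial time. The market is competition monotone.*

Our main result is that no further valuation can be added.

**Theorem 1.3 (Main).** *Fix any valuation $v$ that is not a flag valuation.*

1. *Among the markets with one agent of valuation $v$ and otherwise additive agents, there is a symmetric one with irrational $u^*$, and there is one that is not competition monotone.*
2. *Compare and Support are PosSLP-hard for symmetric markets in which each agent has either a copy of $v$ or an additive valuation with item values in $\{0,1\}$.*

A *copy* of $v$ is obtained by renaming its items and giving no value to the other items of the market. We do not assume that $v$ is submodular.

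**Corollary 1.4.** *Compare and Support are PosSLP-hard for symmetric markets of unit-demand agents with polynomially bounded integer values.*

These are the one-sided Nash bargaining matching markets of Hosseini and Vazirani [14]. Thus, unless PosSLP is in P, no polynomial-time algorithm can even list the edges used by the optimal fractional matchings.

We also determine the Rado valuations on the tractable side. The *merge* of valuations $v_1,\dots,v_k$ assigns to $S$ the maximum of $\sum_s v_s(S_s)$ over all partitions $(S_1,\dots,S_k)$ of $S$.

**Theorem 1.5.** *A valuation is both a Rado valuation and a flag valuation if and only if it is a merge of positive multiples of matroid rank functions.*

| Valuations | Optimal utilities | Compare and Support |
|---|---|---|
| Additive | rational | polynomial [6, 17] |
| Merges of scaled matroid ranks | rational | polynomial (Theorems 1.2, 1.5) |
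| Flag | rational | polynomial (Theorem 1.2) |
| Additive and copies of any non-flag valuation | can be irrational | PosSLP-hard (Theorem 1.3) |
| Assignment, weighted matroid rank, or Rado | can be irrational | PosSLP-hard (Corollary 1.4) |

*Table 1: Exact solvability of (EG).*

### 1.1 Main ideas

At the optimum, agent $i$ chooses among the bundles maximizing $\lambda_iv_i(S)-p(S)$, where $p$ is a price vector and $\lambda_i=w_i/u_i^*$. For a flag valuation, these bundles are determined by comparing two numbers at a time, each being a price or $\lambda_i$ times a marginal value. Ties therefore fix only *ratios* of multipliers. As in the additive case [6], each group of tied agents has one free scale, and a linear equation determines it.

Any other valuation has a tie involving three numbers. It forces $\lambda_i$ to be proportional to the sum or the difference of two prices. Connecting many such agents, we obtain markets whose prices minimize a logarithmic potential on a graph of our choice.

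We use the cubic terms of this potential to multiply. The difficulty is that every edge also transmits a much larger linear signal, in both directions. We cancel it by storing each number as the difference of two prices and wiring the gates in the parity pattern of Cai, Fürer and Immerman [3]. The average of the two prices still drifts by far more than the stored number. We therefore make the wiring regular, so that this drift is almost exactly constant on each layer and only rescales the computation.

### 1.2 Further related work

**Rational markets.** Jain and Vazirani [16] proved rationality and competition monotonicity for markets whose utility region is a polymatroid. Rationality is also known for polyhedral markets with two agents [4] and for matching markets with dichotomous values [11]. Irrational solutions are known for Leontief utilities [5] and for certain flow markets [16]. They are also a recognized issue in the literature on matching markets, see [14, 18], and we claim no novelty for the mere existence of an example like (1). Garg, Tao and Végh [10] study a related substitutes property of Eisenberg–Gale demand. Theorems 1.2 and 1.3 classify every valuation, in the spirit of the maximal domain theorem of Gul and Stacchetti [13] for Walrasian equilibria.

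**Flag matroids.** Chains of matroid quotients are classical [2]. Shioura [20] proved that nonnegative combinations of their rank functions are gross substitutes. For the relation between Rado valuations and gross substitutes, see [9, 15].

**PosSLP.** PosSLP-hardness is known for semidefinite feasibility [21] and for approximating exact Nash equilibria [8]. Computing at a doubly exponentially small scale, obtained by repeated squaring, is an idea we take from [8].

**Organization of the paper.** Section 2 gives the preliminaries. Section 3 states the main lemmas and derives Theorems 1.2 and 1.3 and Corollary 1.4. Sections 4 and 5 contain the deferred proofs. Section 6 proves Theorem 1.5, and Section 7 concludes.

## 2 Preliminaries

"Polynomial" refers to $n$, $m$ and the largest encoding length of a weight or a bundle value. We use standard facts on matroids from [19] and on the ellipsoid method from [12].

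### 2.1 Valuation functions

A *Rado valuation* is given by a bipartite graph $(\mathcal G,V;E)$, costs $c\in\mathbb R_+^E$, and a matroid on $V$. A matching is *independent* if its endpoints in $V$ are independent. The value $v(S)$ is the largest cost of an independent matching whose items lie in $S$. Additive valuations and unit-demand valuations, $v(S)=\max_{j\in S}v(\{j\})$, are examples.

A matroid rank function $r$ is a *quotient* of $r'$ if $r(j\mid S)\le r'(j\mid S)$ for all $S$ and $j\notin S$.

**Lemma 2.1.** *A valuation $v$ is a flag valuation if and only if*

$$v=\sum_{s=1}^k(t_s-t_{s+1})\,r^{(s)}$$

*for numbers $t_1>\dots>t_{k+1}=0$ and matroid rank functions $r^{(s)}$, each a quotient of the next. In this case, for every $t>0$ there is a matroid $\mathcal M_t$ with rank function $r_t$ such that*

$$r_t(j\mid S)=1\iff v(j\mid S)\ge t,\qquad\text{and}\qquad v(S)=\int_0^\infty r_t(S)\,dt. \tag{2}$$

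*Proof.* Add the items of a set one at a time and record their marginal values. Suppose $j$ and $k$ are added consecutively after the prefix $S$. Let $d_1=v(j\mid S)$, $d_2=v(k\mid S)$ and $\delta=d_1-v(j\mid S+k)$. Swapping $j$ and $k$ changes their records from $(d_1,d_2-\delta)$ to $(d_2,d_1-\delta)$. The multiset is preserved exactly when $\delta=0$ or $d_1=d_2$. So a submodular $v$ is a flag valuation if and only if the multiset of records never depends on the order.

For a flag valuation, let $r_t(S)$ count the records of $S$ that are at least $t$. Then (2) holds. The marginals of $r_t$ lie in $\{0,1\}$ and are nonincreasing in both $S$ and $t$. Hence the $r_t$ form a chain of matroid quotients, and we take the $t_s$ to be the positive marginal values.

Conversely, a sum of the stated form is submodular. Its marginal $v(j\mid S)$ equals $t_s$ for the first $s$ with $r^{(s)}(j\mid S)=1$, and equals 0 if there is no such $s$. So in any order, exactly $r^{(s)}(S)$ records of $S$ are at least $t_s$. ∎

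Examples include additive valuations, nondecreasing concave functions of a matroid rank, and sums of these over disjoint sets of items. A unit-demand valuation is a flag valuation only if its positive item values are all equal.

### 2.2 Properties of the Eisenberg–Gale program

Let $Q$ be the polytope of pairs $(u,x)$ with $x$ feasible for (EG) and $0\le u_i\le\bar v_i(x_i)$. Let $U$ be its projection to $u$. Both are projections of the configuration LP, which has a variable for each agent and bundle and only $O(n+m)$ constraints besides nonnegativity. Their vertices therefore have polynomial encoding length.

Let $D(v,p)=\arg\max_S\,(v(S)-p(S))$. For $\lambda>0$ and $p\ge0$, we say that $(\lambda,p)$ *supports* a feasible $x$ if

- every item with positive price is fully allocated, and
- each $x_i$ is the marginal vector of a lottery over $D(\lambda_iv_i,p)$.

Such a lottery attains $\bar v_i(x_i)$, because all lotteries with marginals $x_i$ have the same expected price.

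**Lemma 2.2.** *Let $x$ be feasible and $u_i=\bar v_i(x_i)>0$ for all $i$. If $(\lambda,p)$ supports $x$, then $u$ maximizes $\langle\lambda,\cdot\rangle$ over $U$. The solution $x$ is optimal if and only if some $(\lambda,p)$ with $\lambda_i=w_i/u_i$ supports it. That pair then supports every optimal solution.*

*Proof.* By concavity, $u$ is optimal if and only if it maximizes $\langle\lambda,\cdot\rangle$ over $U$ for $\lambda_i=w_i/u_i$. The two support conditions are the complementary slackness conditions for maximizing this linear function over the configuration LP. ∎

**Lemma 2.3.** *Given demand oracles, one can separate and optimize over $Q$ in polynomial time. One can compute $u^*$ within error $\varepsilon$ in time polynomial in the input and $\log(1/\varepsilon)$.*

*Proof.* A demand oracle optimizes linear functions over $\{(u_i,x_i):0\le u_i\le\bar v_i(x_i)\}$. Items of negative price can be priced at zero and added afterwards. The equivalence of optimization and separation [12] gives the first claim.

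Comparing $u^*$ with the allocation of all items to $i$ gives $w_iv_i(\mathcal G)/u_i^*\le w(\mathcal A)$. Thus $w_iv_i(\mathcal G)/w(\mathcal A)\le u_i^*\le v_i(\mathcal G)$. On a slightly larger box, the objective is Lipschitz and strongly concave, with constants of polynomial encoding length. The ellipsoid method gives the second claim. ∎

To verify (1), let agent 1 receive item 1 with probability $s$ and item 2 otherwise. Give the rest of item 1 to agent 2 and everything else to agent 3. Take $p=\big(\frac1{1-s},\frac1{2+s},\frac2{2+s}\big)$. The equation $3s^2+4s=1$ says that $p_1-p_2=1/(1+s)=\lambda_1$. Also $p_2<\lambda_1$. So agent 1 demands both $\{1\}$ and $\{2\}$, and Lemma 2.2 applies.

**Remark 2.4.** The proof of [9, Lemma 5.1] replaces reciprocals of sums of multipliers by new variables. The nonlinear relations among these variables are lost, so a solution of the resulting linear system need not map back to multipliers. The approximation algorithm of [9] needs only an agent-wise approximate solution of (EG), by [9, Lemma 3.4]. Lemma 2.3 supplies one at the cost of a factor $1+\varepsilon$.

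## 3 Overview of the approach

The argument has four phases.

- **Phase I.** Find a formula for $u^*$ under flag valuations.
- **Phase II.** Turn any other valuation into a *connector* between two prices.
- **Phase III.** Assemble connectors into a network governed by a potential.
- **Phase IV.** Make the potential evaluate a straight-line program.

### 3.1 Phase I: A formula for the optimal utilities

Let $\Theta_i$ be the set of positive marginal values of $v_i$. The next lemma is proved in Section 4.

**Lemma 3.1.** *Suppose all valuations are flag valuations. Then demand queries can be answered in polynomial time. For all real weights $w>0$, there are a partition of $\mathcal A$, a vertex $\hat u$ of $U$, and numbers $\rho_i>0$ such that*

$$u^*_i=\frac{w_i}{w(C)}\cdot\frac{\sum_{k\in C}\rho_k\hat u_k}{\rho_i}\qquad\text{for each part }C\text{ and each }i\in C. \tag{3}$$

*Each $\rho_i$ is a product of at most $n-1$ ratios of elements of $\bigcup_k\Theta_k$.*

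*Proof of Theorem 1.2.* By (3), $u^*$ is rational with polynomial encoding length. We approximate it by Lemma 2.3 and recover it exactly by continued fractions. Linear optimization over $\{x:(u^*,x)\in Q\}$ then finds an optimal solution and decides Support.

Now vary one weight $w_k$, and let $i\ne k$. The function $w_k\mapsto u_i^*$ is continuous, since the maximizer is unique. At each point it agrees with one of finitely many rational functions of the form (3), and each of these is nonincreasing in $w_k$. Two distinct rational functions agree at only finitely many points. So $u_i^*$ is continuous and piecewise nonincreasing, hence nonincreasing. ∎

### 3.2 Phase II: Constructing a connector

Fix a non-flag valuation $v$ on a set $\mathcal G_0$. There are a set $S_0$ and distinct items $j,k\notin S_0$ such that

$$d_1=v(j\mid S_0)\ \ge\ d_2=v(k\mid S_0),\qquad \delta=d_1-v(j\mid S_0+k),$$

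and one of the following holds.

- **Substitutes:** $\delta>0$ and $d_1>d_2$. We put $X=S_0+j$, $Y=S_0+k$ and $\kappa=-1$.
- **Complements:** $\delta<0$. We put $X=S_0+j+k$, $Y=S_0$ and $\kappa=1$.

Let $\gamma_\ell=d_\ell-\delta/2$. Monotonicity gives $d_2\ge\max\{\delta,0\}$, so $\gamma_1\ge\gamma_2>0$. In both cases,

$$\Gamma:=v(X)-v(Y)=\gamma_1+\kappa\gamma_2>0.$$

Scaling a valuation does not change the optimal allocations, so we assume $v(X)+v(Y)=2$. Define

$$\alpha=\gamma_1/\Gamma,\qquad\beta=\kappa\gamma_2/\Gamma,\qquad\varphi(y)=y-\log(1+y).$$

Then $\alpha+\beta=1$, $\alpha\ge1/2$ and $\beta\ne0$.

A *connector* consists of an agent of weight 1 with valuation $v$ on a fresh copy of $\mathcal G_0$, together with some *blockers*. Fix an integer $J>2v(\mathcal G_0)$. Each item outside $S_0+j+k$ has $J$ blockers, who have weight 1 and value only that item. We price this item at $J$ and divide it equally among them, which satisfies their conditions in Lemma 2.2. The items of $S_0$ get price 0. The items $j$ and $k$ are the *first and second ports*.

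**Lemma 3.2.** *There is $\tau\in(0,1/4]$, depending only on $v$, with the following property. Let the ports have prices $\gamma_1(1+P_1)$ and $\gamma_2(1+P_2)$, where $|P_1|,|P_2|\le\tau$. Put $y=\alpha P_1+\beta P_2$ and $\lambda=1+y$. Then some lottery over $\{X,Y\}\subseteq D(\lambda v,p)$ has value $1/\lambda$. The amounts of the two ports that it leaves unused are*

$$\tfrac12+\alpha\varphi'(y)/\gamma_1\qquad\text{and}\qquad\tfrac12+\beta\varphi'(y)/\gamma_2.$$

*Proof.* For small $\tau$ we have $0<\lambda\le2$, so blocked items are never demanded. The items of $S_0$ are free. It therefore suffices to compare the four sets between $S_0$ and $S_0+j+k$.

At $P_1=P_2=0$, the sets $X$ and $Y$ tie and beat the other two by $|\delta|/2$. The strict inequalities persist for small $\tau$. The tie persists because

$$\lambda\Gamma=\gamma_1(1+P_1)+\kappa\gamma_2(1+P_2)=p(X)-p(Y).$$

Choose $X$ with probability $\frac12-\varphi'(y)/\Gamma$, which lies in $(0,1)$ for small $\tau$. The value is $1-\varphi'(y)=1/\lambda$, and the unused amounts are as stated. ∎

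*Proof of Theorem 1.3(1).* Take one connector and two additive agents, 1 and 2. Fix an integer $W>\max\{|\beta|,\gamma_1\}$. Agent $\ell$ values port $\ell$ at $\gamma_\ell$ and also has a private item, valued by nobody else. It is worth $W+\varepsilon-\gamma_1/2$ for agent 1 and $W-\gamma_2/2$ for agent 2.

Suppose the agent with valuation $v$ gets a lottery over $\{X,Y\}$ of value $1+s$. The remaining ports and the private items then give agents 1 and 2 the utilities $W+\varepsilon-\alpha s$ and $W-\beta s$. Consider the equation

$$\frac1{1+s}-\frac{\alpha w_1}{W+\varepsilon-\alpha s}-\frac{\beta w_2}{W-\beta s}=0. \tag{4}$$

It holds at $s=\varepsilon=0$ and $w_1=w_2=W$, and its left side has negative derivative in $s$. So it has a root $s$ near 0 for all nearby parameters. By Lemmas 2.2 and 3.2, with $1+P_\ell=\lambda_\ell$, this root gives the optimum.

Raising $w_2$ moves $s$ in the direction of $-\beta$. If $\beta>0$, agent 1 gains. If $\beta<0$, the agent with valuation $v$ gains. Hence the market is not competition monotone.

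For $w_1=w_2=W$, solving (4) for $\varepsilon$ gives

$$\varepsilon=\alpha s-W+\frac{\alpha W(1+s)(W-\beta s)}{\alpha W-\beta(W+1)s}.$$

The fraction is in lowest terms because $W+\beta\neq0$. At infinity, the right side grows like $\alpha\big(1+\frac W{W+1}\big)s$. So it equals $f(s)/g(s)$ for coprime rational polynomials $f$ and $g$ of degrees 2 and 1.

The polynomial $Mf(s)-g(s)$ is therefore irreducible in $\mathbb Q[M,s]$. By Hilbert's irreducibility theorem, it is irreducible in $\mathbb Q[s]$ for infinitely many integers $M$. For such $M$ with $|M|$ large and $\varepsilon=1/M$, the utility $1+s$ is irrational. Finally, replace each of agents 1 and 2 by $W$ identical agents of weight 1 who share that bundle equally. The multipliers are unchanged, and the market is now symmetric. ∎

### 3.3 Phase III: From networks to markets

A *network* is a bipartite multigraph $(V_1,V_2;L)$ with integers $W_a>\deg(a)$ and $\varepsilon_a$ at each node $a$. We require that

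$$\pi_a=2(W_a-\varepsilon_a)/\gamma_\ell-\deg(a)\qquad(a\in V_\ell)$$

be a positive integer. The *potential* of the network is

$$\Phi(P)=\sum_a\big(W_a\varphi(P_a)-\varepsilon_aP_a\big)+\sum_{ab\in L,\ a\in V_1,\ b\in V_2}\varphi(\alpha P_a+\beta P_b).$$

We associate a symmetric market with the network. Each edge becomes two connectors. Each node $a\in V_\ell$ becomes $2W_a$ identical additive agents and $\pi_a$ private items. These agents have value $\gamma_\ell$ for each of their private items and for the $\ell$-th port of each connector on an incident edge. They have value 0 for all other items.

**Lemma 3.3.** *Suppose $\nabla\Phi(P)=0$ and $\|P\|_\infty\le\tau$. Then each agent at node $a$ has optimal utility $1/(1+P_a)$. The supporting prices can be chosen so that every item valued at $a\in V_\ell$ costs $\gamma_\ell(1+P_a)$.*

*Proof.* Use these prices and serve the connectors by Lemma 3.2. Divide the private items of $a$ and the unused parts of its ports equally among its agents. For $a\in V_1$, their total value is

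$$\gamma_1(\pi_a+\deg(a))+2\sum_{ab\in L}\alpha\varphi'(\alpha P_a+\beta P_b)=2(W_a-\varepsilon_a)+2\big(\varepsilon_a-W_a\varphi'(P_a)\big)=\frac{2W_a}{1+P_a}.$$

The first equality uses $\partial\Phi/\partial P_a=0$. The computation for $a\in V_2$ is the same, with $\gamma_2$ and $\beta$ as the outer coefficients.

So each agent at $a$ has multiplier $1+P_a$ and demands every set of the items she values. All items with positive price are fully allocated, and Lemma 2.2 applies. ∎

### 3.4 Phase IV: Evaluating a straight-line program

In PosSLP we may assume that the output $g$ is nonzero, by replacing it with $2g-1$. The next lemma is proved in Section 5.

**Lemma 3.4.** *Given a straight-line program with nonzero output, one can construct in polynomial time a network with polynomially bounded $W_a$ and $|\varepsilon_a|$, and two nodes $a^+,a^-\in V_2$, with the following property. The potential has a stationary point $P$ with $\|P\|_\infty\le\tau$, and $P_{a^+}-P_{a^-}$ has the sign of the output.*

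*Proof of Theorem 1.3(2).* Take the market of this network. It has polynomial size. Dividing the values at nodes of $V_\ell$ by $\gamma_\ell$ makes all additive valuations 0/1-valued; we keep the original scale in the argument.

By Lemma 3.3, the output is positive exactly when an agent at $a^-$ has higher utility than an agent at $a^+$. So Compare is hard.

For Support, choose an agent $i$ at $a^+$ and a private item $j$ of $a^-$. Modify the market by letting $i$ value $j$ as the agents at $a^-$ do.

If $P_{a^+}<P_{a^-}$, the old multipliers and prices still support the old allocation, and no bundle demanded by $i$ contains $j$. By Lemma 2.2, every optimal solution has $x_{ij}=0$.

If $P_{a^+}>P_{a^-}$, moving a small amount of $j$ to $i$ strictly improves on the old optimum. No solution with $x_{ij}=0$ does so. Hence every optimal solution has $x_{ij}>0$. ∎

*Proof of Corollary 1.4.* Let $v$ be unit-demand on two items of values 2 and 1. There are no blockers. In the 0/1 scale, replace the private items of each node $a$ by a single item of value $\pi_a$. The preceding proofs are unaffected, with this item priced at the total price of those it replaces.

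In the allocation of Lemma 3.3, an agent at $a$ now receives a total amount of at most $(2\deg(a)+1)/(2W_a)<1$. Replace each additive valuation by the unit-demand valuation with the same item values. The concave closure does not increase, and it is unchanged on vectors of total amount at most 1. Hence the allocation remains optimal, and both cases of the argument for Support remain valid. ∎

This market has more agents than items. Adding worthless items gives the version with fractional perfect matchings used in [14].

## 4 Phase I: A formula for the optimal utilities

**Lemma 4.1.** *Let $v$ be a flag valuation with set of positive marginal values $\Theta$. Let $\lambda>0$ and $p\ge0$, and put $\mathcal G_\theta=\{j:p_j<\theta\}$. Then*

$$\max_S\,\big(\lambda v(S)-p(S)\big)=\int_0^\infty r_{\theta/\lambda}(\mathcal G_\theta)\,d\theta,$$

*and a maximizer can be found with $m$ value queries. For fixed $v$, the family $D(\lambda v,p)$ depends only on the weak order of the numbers $0$, $(p_j)_{j\in\mathcal G}$ and $(\lambda t)_{t\in\Theta}$.*

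*Proof.* By (2),

$$\lambda v(S)-p(S)=\int_0^\infty\big(r_{\theta/\lambda}(S)-|S\setminus\mathcal G_\theta|\big)\,d\theta.$$

For every $\theta>0$, the rank axioms give

$$r_{\theta/\lambda}(S)-|S\setminus\mathcal G_\theta|\le r_{\theta/\lambda}(\mathcal G_\theta). \tag{5}$$

We construct a set that makes (5) tight for all $\theta$. Order the items by nondecreasing price. Let $d_j$ be the marginal value of $j$ with respect to all earlier items, and let $S=\{j:\lambda d_j>p_j\}$.

Fix $\theta$ and put $t=\theta/\lambda$. Since $\mathcal G_\theta$ is a prefix, exactly $r_t(\mathcal G_\theta)$ of its items have $d_j\ge t$, and all of these lie in $S$. Every $j\in S\setminus\mathcal G_\theta$ also has $d_j\ge t$. By submodularity, the marginal value of $j$ with respect to the earlier items of $S$ is at least $d_j$. Hence $r_t(S)\ge r_t(\mathcal G_\theta)+|S\setminus\mathcal G_\theta|$, as required.

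Both sides of (5) are left-continuous step functions of $\theta$. So a set is demanded if and only if it makes (5) tight for all $\theta>0$. The collection of pairs $(r_{\theta/\lambda},\mathcal G_\theta)$ is determined by the stated weak order. ∎

*Proof of Lemma 3.1.* Lemma 4.1 provides the demand oracle. Let $(\lambda,p)$ support an optimal $x$, with $\lambda_i=w_i/u_i^*$. Join agents $i$ and $k$ if $\lambda_it=\lambda_kt'$ for some $t\in\Theta_i$ and $t'\in\Theta_k$. Partition $\mathcal A$ into the components of this graph. Let $\hat u$ be a vertex of the minimal face of $U$ containing $u^*$.

Fix a component $C$. Multiply by $1+\varepsilon$ all $\lambda_i$ with $i\in C$, and all prices equal to some $\lambda_it$ with $i\in C$ and $t\in\Theta_i$. Each class of tied numbers is either scaled entirely or left alone. So for small $|\varepsilon|$ all weak orders are preserved, and by Lemma 4.1 the perturbed pair still supports $x$.

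By Lemma 2.2, $u^*$ maximizes each of the perturbed linear functions over $U$. By its choice, so does $\hat u$. Comparing the coefficients of $\varepsilon$ gives

$$\sum_{k\in C}\lambda_k\hat u_k=\sum_{k\in C}\lambda_ku^*_k=w(C).$$

Choose $i_0\in C$ and put $\rho_i=\lambda_i/\lambda_{i_0}$. A path from $i_0$ to $i$ expresses $\rho_i$ as a product of the required form. The displayed equation gives $\lambda_{i_0}=w(C)/\sum_{k\in C}\rho_k\hat u_k$. Substituting into $u_i^*=w_i/(\rho_i\lambda_{i_0})$ yields (3). ∎

## 5 Phase IV: Evaluating a straight-line program

We prove Lemma 3.4. All constants in this section depend only on $v$.

### 5.1 Constructing the network

Let the program be $g_0=1$ and $g_i=g_a\circ g_b$ for $i=1,\dots,T$, where $a,b<i$ and $\circ\in\{+,-,\times\}$. By padding, we may assume that $T$ exceeds any given constant. Put

$$I=\{0,\dots,T\},\qquad N=T+1,\qquad T_0=3T,\qquad H=T_0+T.$$

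We first rewrite the program as a sequence of vectors $X^t\in\mathbb Z^I$, with $X^0=\mathbf 1$ and

$$X^t_g=\sum_{a,b\in I}c^t_{abg}X^{t-1}_aX^{t-1}_b,\qquad c^t_{abg}\in\{-1,0,1\},\quad t=1,\dots,H. \tag{6}$$

The first $T_0$ steps square each coordinate, so $X^{T_0}=\mathbf 1$. Step $T_0+i$ executes instruction $i$, using the fact that coordinate $i$ still equals 1. It replaces $X_i$ by $X_aX_b$ or by $X_aX_i\pm X_iX_b$, and every other $X_g$ by $X_gX_i$. Thus $X^H_T=g_T$, and all entries have absolute value at most $2^{2^T}$.

Fix a positive integer $q$ such that $2q/\gamma_1$ and $2q/\gamma_2$ are integers. Let $W_0$ be a multiple of $q$ with $W_0>\max\{3,3\gamma_1/2\}$. Let $W=KN^2$, where the constant $K$ is a sufficiently large multiple of $q$.

- **Nodes in $V_2$.** For $0\le t\le H$ and $g\in I$, create nodes $(t,g,+)$ and $(t,g,-)$ of weight $W$. We call $t$ their *layer*.
- **Nodes in $V_1$.** For $1\le t\le H$, $(a,b,g)\in I^3$ and $\sigma\in\{\pm1\}^3$, create $1+c^t_{abg}\sigma_1\sigma_2\sigma_3$ nodes of weight $W_0$. Join each to $(t-1,a,\sigma_1)$, $(t-1,b,\sigma_2)$ and $(t,g,\sigma_3)$.
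- **Input.** Set $\varepsilon_{(0,g,\pm)}=\pm q$, and set $\varepsilon=0$ at all other nodes.

Triples with coefficient zero are wired too; this provides the regularity we need. Degrees are 3 in $V_1$ and at most $12N^2$ in $V_2$. For large $K$ this is a network in the sense of Section 3.3.

### 5.2 The stationarity equations

We eliminate the nodes of $V_1$. For $P\in\mathbb R^3$ near 0, let

$$h(P)=\min_y\Big(W_0\varphi(y)+\sum_{\ell=1}^3\varphi(\alpha y+\beta P_\ell)\Big).$$

By the implicit function theorem, the minimizer $y(P)$ is analytic, with $y(0)=0$. The function $h$ is analytic, convex and symmetric, and $\nabla h(0)=0$.

**Claim 5.1.** $\partial_1\partial_2\partial_3h(0)\ne0$.

*Proof.* We have $\varphi(y)=y^2/2-y^3/3+O(y^4)$. Let $\Sigma=P_1+P_2+P_3$ and $\rho=\alpha\beta/(W_0+3\alpha^2)\neq0$. Then $y(P)=-\rho\Sigma+O(\|P\|^2)$. Substituting $-\rho\Sigma$ for the minimizer changes the value by $O(\|P\|^4)$.

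So, apart from terms that do not contain $P_1P_2P_3$, the cubic part of $h$ is

$$\tfrac13\big((W_0+3\alpha^3)\rho^3-3\alpha^2\beta\rho^2\big)\Sigma^3.$$

The coefficient of $P_1P_2P_3$ simplifies to $2\rho^3\big(W_0(1-3\alpha)-6\alpha^3\big)$. It is nonzero since $\alpha\ge1/2$. ∎

For $\mu,z\in\mathbb R^3$, and with $\sigma z$ denoting the coordinatewise product, define

$$h^{\rm ev}(\mu,z)=\sum_{\sigma\in\{\pm1\}^3} h(\mu+\sigma z),\qquad h^{\rm odd}(\mu,z)=\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,h(\mu+\sigma z).$$

These are, respectively, even and odd in each $z_\ell$. Hence there are analytic functions $A$ and $B$ with

$$\frac{\partial h^{\rm ev}}{\partial z_3}=z_3A(\mu,z),\qquad\frac{\partial h^{\rm odd}}{\partial z_3}=z_1z_2B(\mu,z),\qquad B(0)=8\,\partial_1\partial_2\partial_3h(0)\ne0. \tag{7}$$

The same holds for $z_1$ and $z_2$, with the arguments permuted.

Fix a constant $\tau_1\le\tau/2$ so small that, on the box $\|(\mu,z)\|_\infty\le\tau_1$, these functions are analytic, $B$ has no zero, and $|y(\mu+\sigma z)|\le\tau$. Let $C$ be a constant bounding $|A|$, $|B|$, $1/|B|$ and the Lipschitz constants of $A$ and $B$ on this box. Neither $\tau_1$ nor $C$ depends on $K$.

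Write $P_{(t,g,\pm)}=\mu_{tg}\pm z_{tg}$. After minimizing over the nodes of $V_1$, the potential becomes

$$\Psi(\mu,z)=W\sum_{t,g}\big(\varphi(\mu_{tg}+z_{tg})+\varphi(\mu_{tg}-z_{tg})\big)-2q\sum_gz_{0g}+\sum_{t,a,b,g}\big(h^{\rm ev}+c^t_{abg}h^{\rm odd}\big).$$

Each term of the last sum is evaluated at the variables indexed by $(t-1,a)$, $(t-1,b)$ and $(t,g)$.

On the box of radius $\tau_1$, the first sum is $W$-strongly convex, because $\varphi''\ge1/2$ on $[-1/4,1/4]$. The last sum is a nonnegative combination of convex functions. So $\Psi$ has a unique minimizer $\xi^*$ on the box, and every $\xi$ in the box satisfies

$$\|\xi-\xi^*\|_2\le\|\nabla\Psi(\xi)\|_2/W. \tag{8}$$

Taking $\xi=0$ gives $\|\xi^*\|_2\le2q\sqrt N/W<\tau_1$ for large $K$. So $\xi^*$ is interior. Together with the minimizers at the nodes of $V_1$, it yields a stationary point $P$ of $\Phi$ with $\|P\|_\infty\le\tau$.

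From now on write $\xi^*=(\mu,z)$. By (7), the equation $\partial\Psi/\partial z_{tg}=0$ reads

$$D_{tg}z_{tg}+\sum_{a,b}c^t_{abg}B^t_{abg}\,z_{t-1,a}z_{t-1,b}+R_{tg}=\begin{cases}2q&t=0,\\0&t\ge1.\end{cases} \tag{9}$$

The sum is absent for $t=0$. The other quantities are as follows.

- $B^t_{abg}$ is the value of $B$ at the corresponding triple.
- $D_{tg}$ is $2W/((1+\mu_{tg})^2-z_{tg}^2)$ plus at most $3N^2$ values of $A$. For large $K$, we have $W\le D_{tg}\le3W$.
- $R_{tg}$ is a sum of at most $2N^2$ terms. Each is the product of a $z$-variable of layer $t$, a $z$-variable of layer $t+1$, and a factor of absolute value at most $C$.

Let $m_t=\max_g|z_{tg}|\le1/2$, and put $m_{H+1}=0$. For $t\ge1$, equation (9) gives $m_t\le(C/K)(m_{t-1}^2+2m_tm_{t+1})$. For $K\ge4C$, we conclude that

$$m_t\le m_{t-1}^2,\qquad\text{and hence}\qquad m_t\le2^{-2^t}. \tag{10}$$

Everything in this subsection holds for arbitrary coefficients $c^t_{abg}\in\{-1,0,1\}$.

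### 5.3 Bounding the error

Let $\tilde\Psi$ be obtained from $\Psi$ by setting $c^t=0$ for all $t>T_0$. Let $(\tilde\mu,\tilde z)$ be its minimizer.

The function $\tilde\Psi$ is invariant under permuting $I$ simultaneously in all layers. It is also invariant under negating any $z_{tg}$ with $t>T_0$. By uniqueness, $\tilde\mu$ and $\tilde z$ are constant on each layer, and $\tilde z$ vanishes beyond layer $T_0$. Let $\zeta$ be the value of $\tilde z$ on layer $T_0$.

**Claim 5.2.** *We have $0<|\zeta|\le2^{-2^{T_0}}$ and $\|(\mu,z)-(\tilde\mu,\tilde z)\|_2\le\sqrt N\zeta^2$.*

*Proof.* The upper bound on $|\zeta|$ is (10). If $\tilde z$ vanishes on a layer $t$ with $1\le t\le T_0$, then (9) and $B\ne0$ show that it vanishes on layer $t-1$. On layer 0 this would give $0=2q$. So $\zeta\ne0$.

Next, $\Psi-\tilde\Psi$ is the sum of the terms $c^t_{abg}h^{\rm odd}$ with $t>T_0$, and $h^{\rm odd}$ is divisible by $z_1z_2z_3$. Hence $\nabla\Psi(\tilde\mu,\tilde z)$ is supported on the $N$ variables $z_{T_0+1,g}$. Each of these entries is at most $CN^2\zeta^2$ in absolute value. Now apply (8). ∎

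*Proof of Lemma 3.4.* It remains to determine the sign of $z_{HT}$. We write $O^*(\cdot)$ to hide a fixed polynomial in $N$.

Let $t>T_0$. Let $D_t$ and $B_t$ be the values of $D_{tg}$ and $B^t_{abg}$ at the point $(\tilde\mu,0)$. They depend only on $t$, because $\tilde\mu$ is constant on layers and every triple is wired.

Equation (9) for layer $t$ involves only layers $T_0$ and above. There, by Claim 5.2, $(\mu,z)$ is within $O^*(|\zeta|)$ of $(\tilde\mu,0)$. Using also (10), we obtain

$$D_{tg}=D_t+O^*(|\zeta|),\qquad B^t_{abg}=B_t+O^*(|\zeta|),\qquad R_{tg}=O^*(|\zeta|)\,m_{t-1}^2.$$

Therefore

$$z_{tg}=-\frac{B_t}{D_t}\sum_{a,b}c^t_{abg}z_{t-1,a}z_{t-1,b}+O^*(|\zeta|)\,m_{t-1}^2.$$

Define scales by $\theta_{T_0}=\zeta$ and $\theta_t=-(B_t/D_t)\theta_{t-1}^2$. They are nonzero, so we may put $Z^t_g=z_{tg}/\theta_t$. Since $|D_t/B_t|\le3CW$, there is $\eta=O^*(|\zeta|)$ such that

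$$\|Z^{T_0}-\mathbf 1\|_\infty\le\eta,\qquad\Big|Z^t_g-\sum_{a,b}c^t_{abg}Z^{t-1}_aZ^{t-1}_b\Big|\le\eta\,\|Z^{t-1}\|_\infty^2.$$

We compare this with (6). Let $e_t=\|Z^t-X^t\|_\infty$ and $M=2^{2^T}+1$. Whenever $e_{t-1}\le1$, we have $e_t\le2N^2Me_{t-1}+\eta M^2$. Moreover,

$$\eta\,(3N^2M^2)^T\le O^*\big(2^{-8^T}\big)\cdot2^{O(T2^T)}<1$$

for large $T$. Induction now gives $e_t\le\eta(3N^2M^2)^{t-T_0}<1$ for $T_0\le t\le H$.

So $Z^H_T$ has the sign of the nonzero integer $g_T$. The sign of $\theta_H$ is that of $-B(0)$, which depends only on $v$. Since $P_{(H,T,+)}-P_{(H,T,-)}=2\theta_HZ^H_T$, these two nodes, in the appropriate order, serve as $a^+$ and $a^-$. ∎

## 6 Rado valuations and flag valuations

We now prove Theorem 1.5. We write $\vee$ for matroid union.

**Lemma 6.1.** *Let $\mathcal N_1,\dots,\mathcal N_k$ be matroids on $\mathcal G$, and let $t_1>\dots>t_{k+1}=0$ be rational. The merge of the functions $t_s\cdot\operatorname{rank}_{\mathcal N_s}$ equals*

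$$\sum_{s=1}^k(t_s-t_{s+1})\operatorname{rank}_{\mathcal N_1\vee\dots\vee\mathcal N_s}.$$

*It is both a Rado valuation and a flag valuation.*

*Proof.* The merge at $S$ maximizes $\sum_st_s|S_s|$ over disjoint sets $S_s\subseteq S$ with $S_s$ independent in $\mathcal N_s$. This is a Rado valuation for the direct sum of the $\mathcal N_s$. Summation by parts shows that it is at most the displayed function.

For equality, introduce the matroids in order, each time augmenting the packing to maximum size. An augmentation in the matroid union algorithm [19, Chapter 42] enlarges one part by one element and preserves the sizes of the others. At stage $s$ the enlarged part must be $S_s$, since the earlier parts already have maximum total size. So in the end every prefix $S_1,\dots,S_s$ has maximum total size.

Finally, a coloop of a restriction of $\mathcal M$ is a coloop of the same restriction of $\mathcal M\vee\mathcal N$. So $\mathcal M$ is a quotient of $\mathcal M\vee\mathcal N$, and Lemma 2.1 applies. ∎

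Summands with equal multipliers can be combined by matroid union, so this proves one direction of Theorem 1.5.

For the other direction, let $v$ be a flag valuation with an arbitrary Rado representation. For $F\subseteq E$, let $\operatorname{rk}(F)$ be the rank of its set of endpoints in $V$. This is a matroid rank function on $E$. Let $E_t(S)$ be the set of edges of cost at least $t$ incident to $S$.

**Lemma 6.2.** *Let $t>0$. If $v(j\mid S-j)<t$ for all $j\in S$, then $\operatorname{rk}(E_t(S))=r_t(S)$.*

*Proof.* Assume $S\neq\emptyset$, and let $t_0<t$ be the largest of these marginal values. For $s\ge t_0$, let $v^s$ be the Rado valuation with costs $(c_e-s)^+$. For every set $S'$, Lemma 4.1 with all prices equal to $s$ gives

$$v^s(S')=\max_{S''\subseteq S'}\big(v(S'')-s|S''|\big)=\int_s^\infty r_\theta(S')\,d\theta.$$

By (2), $v^s(S-j)=v^s(S)$ for every $j\in S$.

The matroid intersection polytope is integral [19, Chapter 41]. Dualizing the item constraints therefore gives $p\in\mathbb R_+^S$ with

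$$v^s(S)=p(S)+\max\Big\{\sum_{e=jk\in F}\big((c_e-s)^+-p_j\big):F\subseteq E_0(S),\ \operatorname{rk}(F)=|F|\Big\}.$$

Weak duality for $S-j$ gives $v^s(S-j)\le v^s(S)-p_j$, so $p=0$. Evaluating the maximum by the greedy algorithm, we obtain

$$\int_s^\infty r_\theta(S)\,d\theta=\int_s^\infty\operatorname{rk}(E_\theta(S))\,d\theta\qquad\text{for all }s\ge t_0.$$

Both integrands are left-continuous step functions, so they agree at $\theta=t$. ∎

**Lemma 6.3.** *Let $t>0$.*

1. *The items of an independent matching with all costs at least $t$ are independent in $\mathcal M_t$.*
2. *Every optimal matching for a set $S$ has exactly $r_t(S)$ edges of cost at least $t$.*

*Proof.* A circuit $Z$ of $\mathcal M_t$ satisfies the hypothesis of Lemma 6.2. So $\operatorname{rk}(E_t(Z))=|Z|-1$, and no independent matching in $E_t(Z)$ covers $Z$. This proves the first claim.

For the second, let $n_t$ be the number of edges in question. The first claim gives $n_t\le r_t(S)$ for all $t>0$. Both sides are left-continuous step functions with integral $v(S)$, so they are equal. ∎

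*Proof of Theorem 1.5.* Let $t_1>\dots>t_k$ be the positive marginal values of $v$. Put $\mathcal N_1=\mathcal M_{t_1}$. By Lemmas 2.1 and 6.1, it suffices to find, for each $s\ge2$, a matroid $\mathcal N_s$ with $\mathcal M_{t_s}=\mathcal M_{t_{s-1}}\vee\mathcal N_s$.

Write $t=t_s$ and $t'=t_{s-1}$. Let $Z$ be the set of items that are not coloops of $\mathcal M_t$. Then $v(j\mid Z-j)<t<t'$ for all $j\in Z$. By Lemma 6.2, the edge set $F=E_{t'}(Z)$ has rank $r_{t'}(Z)$.

Call a subset of $Z$ independent in $\mathcal N$ if one can choose an edge of $E_t(Z)$ at each of its items so that the chosen edges are independent after contracting $F$. By Rado's theorem, $\mathcal N$ is a matroid. We claim that

$$\mathcal M_t|Z=(\mathcal M_{t'}|Z)\vee\mathcal N.$$

Let $B$ be a basis of $\mathcal M_t|Z$. It spans $Z$ in the quotient $\mathcal M_{t'}$. By Lemma 6.3, an optimal matching for $B$ covers $B$ by edges of cost at least $t$, and exactly $r_{t'}(Z)$ of these lie in $F$. Those edges span $F$, and their items are independent in $\mathcal M_{t'}$. The remaining items are then independent in $\mathcal N$. So $B$ is independent in the union.

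Conversely, let $S',S''\subseteq Z$ be disjoint and independent in $\mathcal M_{t'}$ and $\mathcal N$, respectively. By Lemma 6.3, $S'$ is covered by an independent matching inside $F$. Together with the edges chosen for $S''$, it forms an independent matching with all costs at least $t$. So $S'\cup S''$ is independent in $\mathcal M_t$. This proves the claim.

We obtain $\mathcal N_s$ from $\mathcal N$ by adding the items outside $Z$ as coloops. ∎

**Remark 6.4.** Not every flag valuation is a Rado valuation. Take two disjoint pairs of items, and let a nonempty set be worth one plus the number of pairs it meets. This is a flag valuation in which $\mathcal M_2$ is uniform of rank one and $\mathcal M_1$ has rank two, with both pairs as circuits. If $\mathcal M_1=\mathcal M_2\vee\mathcal N$, every item would be a loop of $\mathcal N$, contradicting the ranks.

## 7 Conclusions and future work

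Flag valuations form the largest class that contains the additive valuations and keeps the optimal utilities of (EG) rational. They are also the largest such class for competition monotonicity and, unless PosSLP is in P, for deciding Compare and Support in polynomial time. Among Rado valuations, the boundary is formed by the merges of scaled matroid rank functions.

Our algorithm for flag valuations uses the ellipsoid method. Lemma 4.1 suggests that a combinatorial ascending-price algorithm may exist. On the hard side, Corollary 1.4 uses polynomially bounded values, whereas unit-demand valuations with values in $\{0,1\}$ are flag valuations. We do not know whether markets of unit-demand agents alone are already PosSLP-hard with values in $\{0,1,2\}$.
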